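# Dimension-dependent acceleration for relatively smooth minimization problems with triangular scaling and an inexact oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the dimension must be before the triangular scaling factor $\gamma$ of a Bregman divergence limits the rate of first-order methods. We consider convex problems in $\mathbb R^n$ with a $(\delta,L)$-oracle, initial divergence at most $R^2$, and an arbitrary prox-function with factor $\gamma\in[0,2]$. Put $\beta=\min\{1,2-\gamma\}$. We prove that the worst-case error of the best deterministic method after $N\le n/10$ oracle calls is
$$\min_{1\le T\le N}\Big\{\frac{LR^2}{NT}\min\{T,n/N\}^{\beta}+T\delta\Big\},$$
up to powers of $\ln n$. For $\gamma\in(1,2)$, the estimate of the intermediate Bregman method with its best parameter $p$ is therefore optimal when $n\gtrsim N^p$, and can be improved polynomially below this threshold. No separability or joint convexity is assumed. The main tool is a bound on the singular values of the Gaussian linear part of a random point in a Bregman ball.

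## 1. Introduction

First-order methods are the usual choice when the number of variables exceeds the number of affordable iterations. Relative smoothness [2, 14] extends them to objectives without a Lipschitz gradient, such as those of the Poisson inverse problem and D-optimal design. In this class the Bregman gradient method has error $LR^2/N$, and this cannot be improved for general prox-functions [7].

Hanzely, Richtárik and Xiao [10] obtained the rate $N^{-\gamma}$ for divergences with triangular scaling factor $\gamma$. Acceleration, however, amplifies the errors of an inexact oracle. In the Euclidean case this trade-off was analyzed by Devolder, Glineur and Nesterov [5, 6]. For $\gamma\in(1,2]$, Savchuk et al. [19, Sect. 5] proposed an intermediate Bregman method with a parameter $p\in[1,2]$ and an estimate of order
$$\frac{LR^2}{N^{1+(p-1)(\gamma-1)}}+N^{p-1}\delta .\tag{1}$$

For $\gamma<2$, this is worse than the Euclidean estimate $LR^2N^{-p}+N^{p-1}\delta$. Neither involves the dimension. We ask in which dimensions the loss is necessary, and what replaces (1) in the others.

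The closest lower bound is due to Aguirre and Ostrovskii [1]. They exclude acceleration for the entropy ($\gamma=1$, $\delta=0$) when $n$ is at least of order $N^2$. The rates $N^{-2}$ in [10, 20, 22] are conditional on bounds for quantities observed along the trajectory. Level methods with slowly moving centers [13, 16, 17] have recently improved the classical rates for smoothness in a fixed norm. We use their scheme, in particular the acceptance test of Loginov et al. [13]. The new difficulty is that our norm depends on the iterate and may degenerate near the solution.

### 1.1. Contributions

1. For every prox-function with triangular scaling, we attain the Euclidean trade-off with $L$ replaced by $L(n/N)^\beta$, up to logarithms. With an exact oracle this improves on $N^{-\max\{\gamma,1\}}$ for $\gamma<2$ once $N$ exceeds $\sqrt n$ by a polylogarithmic factor.
2. The result covers $\gamma\le1$, where triangular scaling previously gave no acceleration. It yields the rate $\widetilde O(nLR^2/N^3)$ for Burg's entropy and for all jointly convex divergences, on any convex feasible set.
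3. We prove a matching lower bound for all $\gamma$, all $\delta$ and all $N\le n/10$.

These results concern the number of oracle calls. We do not claim that the auxiliary steps of the method can be computed efficiently.

### 1.2. Paper organization

Sect. 2 gives the definitions and the main theorem. Sect. 3 proves a Gaussian inequality, which Sect. 4 uses to construct and analyze the method. Sect. 5 proves the lower bound, and Sect. 6 concludes.

## 2. Problem statement, definitions and main result

### 2.1. Prox setup and inexact oracle

Let $Q\subset\mathbb R^n$ be closed and convex with nonempty interior (otherwise pass to its affine hull). Let $d:Q\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, and also strictly convex and $C^1$ on $\operatorname{int}Q$. Its Bregman divergence is
$$V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle .$$
We minimize a convex function $f$ on $Q$. We are given $x_0\in\operatorname{int}Q$ such that $V(x_*,x_0)\le R^2$ for some minimizer $x_*$.

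**Definition 2.1.** Given $y\in\operatorname{int}Q$, a *$(\delta,L)$-oracle* returns an affine function $l_y$ with
$$0\le f(x)-l_y(x)\le LV(x,y)+\delta,\qquad\forall x\in Q.\tag{2}$$

The case $\delta=0$ is relative smoothness with exact gradients. A method knows $Q,d,x_0$ and all parameters. It makes at most $N$ oracle calls and returns a point $\hat x\in Q$.

### 2.2. Triangular scaling property

**Definition 2.2** ([10]). The divergence has *triangular scaling factor* $\gamma\in[0,2]$ if
$$V\big((1-\theta)x+\theta z,(1-\theta)x+\theta\tilde z\big)\le\theta^\gamma V(z,\tilde z)\tag{3}$$
for all $x,z,\tilde z\in\operatorname{int}Q$ and $\theta\in(0,1]$. We write $\beta=\min\{1,2-\gamma\}$.

Property (3) says that $z\mapsto\theta^\gamma d(z)-d((1-\theta)x+\theta z)$ is convex. For $d\in C^2$ and $H=\nabla^2d$, this means
$$H((1-\theta)x+\theta z)\preceq\theta^{\gamma-2}H(z).\tag{4}$$
For example, $d(x)=\sum_i h(x_i)$ with $h''(t)=t^{\gamma-2}$ has factor $\gamma$ on any convex subset of the orthant. Burg's entropy is the case $\gamma=0$. Jointly convex divergences have factor $1$.

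We write $|\cdot|$ for the Euclidean norm and $|v|_y=|H(y)^{1/2}v|$. For a random point $X$ in a compact subset of $\operatorname{int}Q$, put
$$J(X)=\mathbb E\,d(X)-d(\mathbb EX)=\mathbb E\,V(X,\mathbb EX).$$
Note that $J(X)\le\mathbb E\,V(X,x_0)$.

**Lemma 2.3.** *Assume (3).*

1. *The function $d$ is $C^2$ on $\operatorname{int}Q$, $H\succ0$, and (4) holds.*
2. *If $y\pm v\in\operatorname{int}Q$, then $|v|_y^2\le8V(y+v,y)$.*
3. *The average $\bar X$ of $\lambda$ independent copies of $X$ satisfies $J(\bar X)\le\lambda^{\beta-1}J(X)$.*

*Proof.* (1) Mollifications of $d$ satisfy (3), hence (4), on slightly smaller convex domains. Nearby points $z,z'$ of a compact subset of $\operatorname{int}Q$ are related by $z'=(1-\theta)x+\theta z$ with $1-\theta=O(|z-z'|)$. So the mollified Hessians at $z$ and $z'$ agree up to a factor $1+O(|z-z'|)$. Their local averages are bounded, since $\nabla d$ is locally bounded. They are therefore locally bounded and equi-Lipschitz, and the Arzelà–Ascoli theorem gives $d\in C^2$. By (4), $\ker H(z)$ does not depend on $z$. It is trivial by strict convexity.

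(2) By (4), $H(y)\preceq4H(y+tv)$ for $t\in[0,1]$. Insert this in $V(y+v,y)=\int_0^1(1-t)|v|^2_{y+tv}\,dt$.

(3) For $\gamma\le1$ this is convexity. Otherwise let $z=\mathbb EX$ and $Y_i=(X_1+\dots+X_i+(\lambda-i)z)/\lambda$. By (3),
$$\mathbb E\,d(Y_i)-\mathbb E\,d(Y_{i-1})=\mathbb E\,V(Y_i,Y_{i-1})\le\lambda^{-\gamma}J(X).$$
Sum over $i$. ∎

### 2.3. Main result

Define
$$\phi(T)=\frac{LR^2}{NT}\min\{T,n/N\}^\beta,\qquad \mathcal E=\min_{1\le T\le N}\{\phi(T)+T\delta\}.$$

**Theorem 2.4.** *There is an absolute constant $C$ such that the following holds for all $\gamma\in[0,2]$, $L,R>0$ and $\delta\ge0$.*

*(a) Let $1\le N\le n$. For every $(Q,d,x_0)$ satisfying (3), some deterministic method guarantees*
$$f(\hat x)-f(x_*)\le(C\ln 2n)^C\,\mathcal E .$$

*(b) Let $1\le N\le n/10$. There is $(Q,d,x_0)$ satisfying (3) such that every deterministic method has, for some admissible $f$ and oracle,*
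$$f(\hat x)-f(x_*)\ge\frac{\mathcal E}{C\ln 2n}.$$

*Remark 1.* For $\delta=0$ we have $\mathcal E=LR^2N^{-2}\min\{N,n/N\}^\beta$.

*Remark 2.* Let $\gamma\in(1,2)$, and let $p$ balance the two terms of (1). If $n\ge N^p$, then $T=N^{p-1}$ balances the two terms of $\mathcal E$, so (1) is optimal up to a logarithm. If $n<N^p$, the choice $T=N^{p-1}(n/N^p)^{\beta/2}$ improves (1) by the factor $(n/N^p)^{\beta/2}$.

### 2.4. Conventions and standard facts

Put $\Lambda=\lceil C_0\ln 2n\rceil$, where $C_0$ is a sufficiently large absolute constant. Thus $\Lambda$ absorbs absolute constants, and $e^{\Lambda/16}$ absorbs fixed powers of $n$ and $\Lambda$. We do not optimize the powers of $\Lambda$.

The singular values of a matrix are $s_1\ge s_2\ge\cdots$. We write $\|M\|=s_1(M)$ and $\|M\|_q^q=\sum_js_j(M)^q$. We use three classical facts.

* **Remez inequality** [4]. Let a real polynomial $\varphi$ of degree at most $D$ satisfy $|\varphi|\le1$ on a subset of an interval $I$ of measure at least $(1-s)|I|$, where $s\le1/4$. Then $|\varphi|\le\big(\frac{1+\sqrt s}{1-\sqrt s}\big)^D\le e^{3D\sqrt s}$ on $I$.
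* **Matrix Chernoff bounds** [21]. Let $S$ be a sum of independent $n\times n$ matrices lying between $0$ and $I$. If $\mathbb ES=\mu I$, then $\mathbb P(S\not\succeq\mu I/2)\le ne^{-\mu/8}$. If $\mathbb ES\preceq2I$ and $t\ge2e$, then $\mathbb P(S\not\preceq tI)\le n(2e/t)^t$.
* **Schatten quasi-norms** [3]. For $0<q\le1$, the function $\|M\|_q^q$ is subadditive, and it is concave on positive semidefinite matrices. It is at least the sum of the $q$-th powers of the moduli of the eigenvalues of $M$ (Weyl's inequality).

## 3. A Gaussian inequality for prox-functions with triangular scaling

In this section and the next, $B\subset\operatorname{int}Q$ is a compact convex set on which $V(\cdot,x_0)\le R^2$, and $1\le m\le n$ is an integer.

**Definition 3.1.** Let $P\subset B$ be convex and $G\sim\mathcal N(0,I_n)$. A *rule in $P$* adaptively chooses vectors $u_1,u_2,\dots$ and observes $\langle u_k,G\rangle$. It stops after $\tau$ observations and returns $X\in P$. It may use auxiliary randomness. Put
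$$\mathcal M(P)=\big\{(\mathbb EX,\ \mathbb E[XG^\top]):\ X\text{ is returned by a rule in }P\text{ with }\mathbb E\tau\le m\big\}.$$

Rules are auxiliary objects and make no oracle calls. By orthogonalization, we always assume that the $u_k$ are orthonormal and $\tau\le n$.

The set $\mathcal M(P)$ is convex, since one can randomize between rules. It is invariant under $(z,M)\mapsto(z,MU)$ for orthogonal $U$, by rotating $G$. By convexity it is then closed under this map whenever $\|U\|\le1$.

**Theorem 3.2.** *Let $(z,M)\in\mathcal M(P)$. Let $A\succ0$ satisfy $A^2\preceq H(z)$ and $\operatorname{diam}(AP)\le e^\Lambda R$. Then*
$$\|AM\|_1\le\Gamma:=\Lambda^9R\sqrt{n^\beta m^{1-\beta}} .$$

Lemma 2.3(2) controls $H(z)$ only along displacements that are feasible with both signs, whereas $X-z$ may be very asymmetric. We show that an average of sufficiently many copies of $X$ has a symmetric Gaussian component. Lemma 2.3(3) then bounds the size of this component. The argument takes two lemmas. The first uses a fixed-point equation of the kind known from robust covariance estimation [15].

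**Lemma 3.3.** *Let $F$ be a square-integrable random $n\times n$ matrix, $\kappa\ge1$ an integer, and $\lambda=\Lambda\kappa$. There is a deterministic $\Sigma\succeq0$ such that*
$$\operatorname{tr}\Sigma\ge\frac{r^2}2\Big(\mathbb E\,\#\{i:s_i(F)\ge r\}-\frac{2n}\kappa\Big),\qquad\forall r>0,$$
*and independent copies of $F$ satisfy $\frac1\lambda\sum_{i\le\lambda}F_iF_i^\top\succeq\Sigma/2$ with probability at least $1-ne^{-\Lambda/16}$.*

*Proof.* For $\Sigma\succ0$ put
$$S_\Sigma=F(I+F^\top\Sigma^{-1}F/\kappa)^{-1}F^\top .$$
This matrix increases with $\Sigma$, and $S_\Sigma\preceq FF^\top$, $S_\Sigma\preceq\kappa\Sigma$. Fix $\epsilon>0$. The iterates of $\Sigma\mapsto\epsilon I+\mathbb ES_\Sigma$, started at $\epsilon I$, increase to a fixed point $\Sigma=\Sigma_\epsilon$.

Let $t_i$ be the eigenvalues of $F^\top\Sigma^{-1}F$. Then
$$\mathbb E\sum_i\frac{t_i}{1+t_i/\kappa}=\operatorname{tr}(\Sigma^{-1}\mathbb ES_\Sigma)\le n .$$
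So the spectral projection $\Pi$ onto $\{t_i\le\kappa\}$ has expected corank at most $2n/\kappa$. Since $S_\Sigma\succeq F\Pi F^\top/2$, interlacing gives the trace bound for $\Sigma_\epsilon$.

Apply the Chernoff bound to $\lambda$ copies of $\Sigma^{-1/2}(S_\Sigma+\epsilon I)\Sigma^{-1/2}/(2\kappa)$. It gives $\frac1\lambda\sum_iF_iF_i^\top+\epsilon I\succeq\Sigma_\epsilon/2$ with the stated probability. As $\epsilon\downarrow0$, the matrices $\Sigma_\epsilon$ decrease to a limit, and both properties pass to it. ∎

Step 1 of the next proof is inspired by Pisier's treatment of $K$-convexity [18]. Step 2 adapts Maurey's comparison of martingales with Gaussian vectors, see [8].

**Lemma 3.4.** *Let $Y\in B$ be a function of $g\sim\mathcal N(0,I_n)$. Put $z=\mathbb EY$ and $M=\mathbb E[Yg^\top]$. Assume $H(z)\succeq I$ and $|Y-z|\le e^\Lambda R$. Then, for $1\le j\le n$,*
$$s_j(M)\le e^{-\Lambda}R+\Lambda^7\sqrt{(n/j)^\beta J(Y)/j}.$$

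*Proof.* We may assume $r:=s_j(M)>e^{-\Lambda}R$. Write $g=W_1$ for a Brownian motion $W$, so that $Y=z+\int_0^1M_t\,dW_t$. Let $Y=\sum_kY_k(g)$ be the Hermite expansion and put $F_k=\nabla Y_{k+1}(g)$. Since
$$\mathbb E[Y\mid W_t]=\sum_kt^{k/2}Y_k(W_t/\sqrt t),$$
the matrix $M_{\rho^2}$ has the same law as $F(\rho)=\sum_{k\ge0}\rho^kF_k$. Here $F_0=M$ and $\mathbb E\|F_k\|_2^2\le(k+1)e^{2\Lambda}R^2$.

*Step 1: $M_t$ often has many singular values of order $r$.* By Markov's inequality, with probability at least $1/2$,
$$\sum_k2^{-k}\|F_k\|\le8e^\Lambda R\le e^{3\Lambda}r .$$
Fix such a $g$, and let $\tilde F$ be the truncation of $F$ at degree $5\Lambda$. On $[0,1/4]$ we have $\|\tilde F\|\le e^{3\Lambda}r$ and $\|F-\tilde F\|\le2^{-5\Lambda}e^{3\Lambda}r\le r/100$.

Compress $\tilde F(\rho)$ to the top $j$ left and right singular vectors of $M$, and let $\varphi(\rho)$ be the determinant of the resulting $j\times j$ matrix. This polynomial has degree at most $5\Lambda j$, and $|\varphi(0)|\ge r^j$. Put $s=(20\Lambda)^{-2}$. Then $|\varphi|>(r/e)^j$ on a subset of $[0,1/4]$ of measure at least $s/4$. Otherwise the Remez inequality would give $|\varphi(0)|\le(r/e)^je^{3j/4}<r^j$.

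Take $\rho$ in this subset, and suppose exactly $i$ singular values of the compression are at least $r/e^2$. Then $3\Lambda i-2(j-i)\ge-j$, so $i\ge j/(4\Lambda)$. Hence $F(\rho)$ has at least $j/(4\Lambda)$ singular values of size at least $r/10$. The corresponding set of $t=\rho^2$ has measure at least $(s/4)^2$. By Fubini's theorem,
$$\int_0^1\mathbb E\,\#\{i:s_i(M_t)\ge r/10\}\,dt\ge j/\Lambda^6 .\tag{5}$$

*Step 2: extracting a Gaussian vector.* Apply Lemma 3.3 to each $M_t$, with $\kappa=\lceil4\Lambda^6n/j\rceil$ and $\lambda=\Lambda\kappa$. The resulting matrices $\Sigma_t$ are measurable in $t$ by construction. Put $D_t=(\Sigma_t/2\lambda)^{1/2}$ and $K=\int_0^1D_t^2\,dt$. By (5),
$$\operatorname{tr}K\ge\frac{r^2j}{800\Lambda^6\lambda}.\tag{6}$$

The average of $\lambda$ independent copies of $Y$ is $\bar Y=z+\int_0^1\mathbf M_t\,d\mathbf W_t$. Here $\mathbf M_t=\lambda^{-1}[M^1_t,\dots,M^\lambda_t]$, and $\mathbf W$ stacks the $\lambda$ Brownian motions. Let $\chi_t$ be the indicator of the event $\mathbf M_t\mathbf M_t^\top\succeq D_t^2$. Then $\mathbb P(\chi_t=0)\le ne^{-\Lambda/16}$.

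Put $O_t=\chi_tD_t(\mathbf M_t^+)^\top$, where $+$ denotes the pseudoinverse. It satisfies $O_tO_t^\top\preceq I$ and $\mathbf M_tO_t^\top=\chi_tD_t$. With a further independent Brownian motion $W'$, define
$$d\widetilde W_t=O_t\,d\mathbf W_t+(I-O_tO_t^\top)^{1/2}dW'_t .$$
By Lévy's theorem, $\widetilde W$ is a standard Brownian motion. The martingale $\int\mathbf M\,d\mathbf W-\int\chi D\,d\widetilde W$ has zero covariation with $\widetilde W$. By the martingale representation theorem, its conditional mean given $\widetilde W$ is zero. Therefore $\mathbb E[\bar Y\mid\widetilde W]=z+\zeta-\zeta'$, where
$$\zeta=\int_0^1D_t\,d\widetilde W_t\sim\mathcal N(0,K),\qquad \zeta'=\mathbb E\Big[\int_0^1(1-\chi_t)D_t\,d\widetilde W_t\,\Big|\,\widetilde W\Big].$$
Both vectors lie in the range of $K$. By the Itô isometry,
$$\mathbb E\langle K^+\zeta',\zeta'\rangle\le n^2e^{-\Lambda/16}\le10^{-3}.$$

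*Step 3: using symmetry.* Let $\mathcal D$ be the image of the unit ball under $K^{1/2}$. Consider the compact convex set
$$\mathcal C=\{v\in\operatorname{range}K:\ z+v\in B,\ V(z+v,z)\le10J(\bar Y)\}.$$
By the Jensen and Markov inequalities, each of the events $\zeta-\zeta'\in\mathcal C$ and $\zeta'\in0.1\mathcal D$ has probability at least $0.9$. So $\mathbb P(\zeta\in\mathcal C+0.1\mathcal D)\ge0.8$.

A closed convex set of standard Gaussian measure at least $0.8$ contains the ball of radius $0.8$, as one sees by separating with a half-space. Thus $\mathcal C+0.1\mathcal D\supset0.8\mathcal D$. This gives $\mathcal C\supset0.7\mathcal D$, and hence $\mathcal C+0.1\mathcal D\subset2\mathcal C$.

It follows that both points $\pm\zeta/2$ lie in $\mathcal C$ with probability at least $0.6$. On this event, Lemma 2.3(2) gives $|\zeta|^2\le320J(\bar Y)$. For a centered Gaussian vector, the mean of $|\zeta|^2$ is at most an absolute constant times its median. By Lemma 2.3(3),
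$$\operatorname{tr}K\le C'\lambda^{\beta-1}J(Y)$$
with an absolute constant $C'$. Together with (6) and $\lambda\le5\Lambda^7n/j$, this yields $r^2\le\Lambda^{14}(n/j)^\beta J(Y)/j$. ∎

*Proof of Theorem 3.2.* After the change of variables $x\mapsto Ax$, we may assume $A=I$. Let $\Pi$ be the projection onto the span of the directions observed by the rule, and let $\xi=\Pi G$. The unobserved part of $G$ is conditionally centered, so $M=\mathbb E[X\xi^\top]$. Also $\operatorname{tr}\mathbb E\Pi\le m$.

Fix $j\le n$ and put $\lambda=\lceil j/m\rceil$. Let $\pi$ be the spectral projection of $\mathbb E\Pi$ onto $[0,2/\lambda]$. Its corank is zero if $\lambda\le2$, and is less than $m\lambda/2\le j$ otherwise. Hence
$$s_{2j-1}(M)\le s_j(M\pi).$$

Run $\lambda$ independent copies of the rule, one after another, with independent Gaussian vectors. Let $\bar X$ be the average of the outputs and $\bar\xi=\sum_i\pi\xi^i$. Then $\mathbb E[\bar X\bar\xi^\top]=M\pi$. Moreover $\bar\xi=\sum_k\omega_kv_k$, where the vectors $v_k=\pi u_k$ are predictable and the observations $\omega_k$ are conditionally standard normal. There are at most $n^2$ terms.

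The matrix $\sum_kv_kv_k^\top=\sum_i\pi\Pi^i\pi$ has mean at most $2I$. By the Chernoff bound, it is at most $\Lambda I$ except with probability $n(2e/\Lambda)^\Lambda$. Stop both sums just before this bound would fail, and denote the stopped sums by $\tilde\xi$ and $\tilde S$. Then
$$\mathbb E|\bar\xi-\tilde\xi|^2\le n^3(2e/\Lambda)^\Lambda\le e^{-4\Lambda}.$$

With an independent $G'\sim\mathcal N(0,I_n)$, put
$$g=\Lambda^{-1/2}\big(\tilde\xi+(\Lambda I-\tilde S)^{1/2}G'\big).$$
The martingale identity $\mathbb E\exp(\mathrm i\langle u,\tilde\xi\rangle+\langle\tilde Su,u\rangle/2)=1$ shows that $g\sim\mathcal N(0,I_n)$.

Let $Y=\mathbb E[\bar X\mid g]$. Then $\mathbb EY=z$, and $J(Y)\le\lambda^{\beta-1}R^2\le(j/m)^{\beta-1}R^2$ by Lemma 2.3(3). In addition,
$$\big\|M\pi-\sqrt\Lambda\,\mathbb E[Yg^\top]\big\|=\big\|\mathbb E[(\bar X-z)(\bar\xi-\tilde\xi)^\top]\big\|\le e^{-\Lambda}R .$$
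Lemma 3.4 now gives
$$s_{2j-1}(M)\le\Lambda^8R\sqrt{n^\beta m^{1-\beta}}\,/j .$$
Summing over $j$ proves the theorem. ∎

## 4. Accelerated level method with variable metric and inexact oracle

Put $q=1-1/\Lambda$, $\eta=\Lambda^{-2}$ and $\sigma=2\Gamma/\eta^3$. For $n\times n$ matrices we have $\|M\|_1\le\|M\|_q\le2\|M\|_1$. We measure a nonempty convex set $P\subset B$ in the metric at $y\in B$ by
$$w(P,y)=\sup\big\{\|H(y)^{1/2}M\|_q:\ (z,M)\in\mathcal M(P)\big\}.$$
We first show that a set with small $w$ has slowly moving centers. We then show how to keep $w$ small while $y$ moves.

### 4.1. Stable centers

The next lemma is a variant of the movement bound for Steiner points [11]. The difference is that each observation of the Gaussian vector has a price.

**Lemma 4.1.** *Let $w(P,y)\le S$, where $S>0$. Then $P$ has diameter at most $3S$ in $|\cdot|_y$. Moreover, one can assign a point $c(P')\in P'$ to each nonempty convex $P'\subset P$ so that*
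$$\sum_{i=1}^k|c(P_i)-c(P_{i-1})|_y\le9\Lambda S$$
*for every chain $P\supset P_0\supset\dots\supset P_k$ of such sets with $k\le2m$.*

*Proof.* Choose coordinates with $H(y)=I$ and $0\in P$. Every rule with $\mathbb E\tau\le m$ has $\mathbb E\langle G,X\rangle\le S$. One observation suffices to choose the better of two points $x,x'$, which gives $\mathbb E\langle G,X\rangle=|x-x'|/\sqrt{2\pi}$. This proves the diameter bound.

Put $\mu=S/m$, and call $\mathbb E[\langle G,X\rangle-\mu\tau]$ the payoff of a rule. Let $\Psi(P')$ be the supremum of the payoffs of rules in $P'$. Then $0\le\Psi(P')\le S$. Indeed, a rule with $\mathbb E\tau>m$ can be run with probability $m/\mathbb E\tau$ and replaced by a constant otherwise. This shows that its payoff is nonpositive.

For a given rule, let $h(v)$ and $x(v)$ be the means of $\langle v,X\rangle-\mu\tau$ and of $X$ on the input $v$. Then $\|h\|_{L^2}\le4nS$ with respect to the Gaussian measure. Running the rule on $G+v$ gives another rule, whose payoff is
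$$\mathbb E\big[h(G+v)-\langle v,x(G+v)\rangle\big].$$
This is a smooth function of $v$, with Hessian bounded on the unit ball in terms of $n$ and $S$ only. Its gradient at $0$ is $\mathbb E[h(G)G]-\mathbb EX$. So, for a sufficiently small $\epsilon\le\mu/8$, every $\epsilon$-optimal rule satisfies
$$|\mathbb E[h(G)G]-\mathbb EX|\le\mu/8 .\tag{7}$$
Let $c(P')$ be the mean output of such a rule in $P'$.

Let $P_1\supset P_2$, with centers $c_1\ne c_2$ and functions $h_1,h_2$. Let $u$ be the unit vector along $c_1-c_2$. Define a new rule in $P_1$ as follows. Observe $\langle u,G\rangle$, and let $\chi$ be $\langle u,G\rangle/\Lambda$ clipped to $[-1,1]$. Run the first rule with probability $(1+\chi)/2$, and the second otherwise. Its payoff shows that
$$\Psi(P_1)\ge\tfrac12\big(\Psi(P_1)+\Psi(P_2)\big)-\epsilon+\tfrac12\mathbb E[\chi(h_1-h_2)]-\mu .$$
Clipping changes $\langle u,G\rangle/\Lambda$ by at most $e^{-\Lambda}$ in $L^2$. Hence (7) gives $\mathbb E[\chi(h_1-h_2)]\ge|c_1-c_2|/\Lambda-\mu$. Therefore
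$$|c_1-c_2|\le\Lambda\big(\Psi(P_1)-\Psi(P_2)+4\mu\big).$$
Sum this along the chain. ∎

### 4.2. Updating the metric

By (4), a step of weight $\eta$ away from $y$ increases $w$ by a factor of at most $1/(1-\eta)$. We show that a step toward a nearly extremal point avoids this loss. This is the reason for taking $q<1$.

**Lemma 4.2.** *Let $\sigma\le t\le e^\Lambda R/4$ and $w(P,y)\le(1+2\eta)t$. Let $(z,M_0)\in\mathcal M(P)$ satisfy $\|H(y)^{1/2}M_0\|_q\ge t$. Then $y'=(1-\eta)y+\eta z$ satisfies $w(P,y')\le t$.*

*Proof.* Choose coordinates with $H(y)=I$, and put $A=(1-\eta)H(y')^{1/2}$. By (4), $A\preceq I$ and $(\eta A)^2\preceq H(z)$. By Lemma 4.1, $\operatorname{diam}P\le e^\Lambda R$. So Theorem 3.2 gives $\|AM_0\|_1\le\Gamma/\eta$.

Let $\Pi$ be the spectral projection of $A$ onto $(\eta,1]$, and let $\Pi'=I-\Pi$. Then
$$\|\Pi M_0\|_q\le2\Gamma/\eta^2\le\eta t,\qquad\|\Pi'M_0\|_q^q\ge(1-\eta^q)t^q .$$

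Take any $(z',M)\in\mathcal M(P)$. Choose orthogonal matrices $U_0,U$ for which $\Pi'M_0U_0$ and $\Pi MU$ are symmetric positive semidefinite. Put
$$D=M_0U_0\Pi'+MU\Pi .$$
Then $\big(\frac{z+z'}2,\frac D2\big)\in\mathcal M(P)$, so $\|D\|_q\le2(1+2\eta)t$.

The matrix $D-\Pi M_0U_0\Pi'$ is block triangular. Its nonzero eigenvalues are the nonzero singular values of $\Pi'M_0$ and of $\Pi M$. Weyl's inequality and subadditivity give
$$\|\Pi'M_0\|_q^q+\|\Pi M\|_q^q\le\big(2^q(1+2\eta)+\eta^q\big)t^q .$$
Since $2^q\le2-1/\Lambda$ and $\eta^q\le2\eta$, we obtain $\|\Pi M\|_q^q\le(1-1/\Lambda+8\eta)t^q$. Consequently,
$$\|AM\|_q^q\le\|\Pi M\|_q^q+\eta^q\|M\|_q^q\le(1-1/\Lambda+11\eta)t^q\le(1-\eta)^qt^q .$$
This says that $\|H(y')^{1/2}M\|_q\le t$. ∎

**Corollary 4.3.** *Every nonempty compact convex $P\subset B$ contains a point $y$ with $w(P,y)\le(1+2\eta)\sigma$.*

*Proof.* Let $w_*=\inf_{y\in P}w(P,y)$, and let $b$ be the centroid of $P$. For $x\in P$, both points $b\pm(x-b)/n$ lie in $P$. Lemma 2.3(2) and the bound $J\le R^2$ then give $|x-b|_b\le3nR$. By Bessel's inequality, $w_*\le6n^{3/2}R\le e^\Lambda R/4$.

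Suppose $w_*>\sigma$. Choose $t\in[\sigma,w_*)$ and $y\in P$ with $w(P,y)\le(1+2\eta)t$. Since $w(P,y)>t$, Lemma 4.2 applies and gives $y'\in P$ with $w(P,y')\le t<w_*$. This is a contradiction, so $w_*\le\sigma$. ∎

### 4.3. The method and its convergence rate

Define
$$Z_y(P)=\big\{z:\ \exists M\text{ with }(z,M)\in\mathcal M(P),\ H(y)^{1/2}M\succeq0,\ \|H(y)^{1/2}M\|_q\ge\sigma\big\},$$
where $\succeq0$ includes symmetry. This is a subset of $P$, and it shrinks with $P$. It is convex, by the concavity of $\|\cdot\|_q^q$. If it is empty, then $w(P,y)\le\sigma$ by polar decomposition.

The method works in phases, each with a fixed anchor $y$. During a phase, the *center* of $P$ is $c(Z_y(P))$ if $Z_y(P)\ne\emptyset$, and $c(P)$ otherwise. Here $c$ comes from Lemma 4.1, applied with $S=2\sigma$ to the set held at the start of the phase.

**Algorithm 1** (Level method with variable metric).

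*Input:* the oracle answer $l_{x_0}$, a level $\ell\ge\min_Bl_{x_0}$, and an integer $1\le T\le m$.

1. Set $\theta=1-(1-\eta)^{1/T}$, $\Delta=18\Lambda\sigma/m$ and $P=B\cap\{l_{x_0}\le\ell\}$.
2. Choose $x\in P$ with $w(P,x)\le(1+2\eta)\sigma$.
3. Run $\Lambda^3$ phases. At the start of each, set $y=x$ and let $z$ be the center of $P$. Then repeat the following until $T$ steps have been accepted.
   * Call the oracle at $u=(1-\theta)x+\theta z$, and replace $P$ by $P\cap\{l_u\le\ell\}$.
   * If $P=\emptyset$, stop and report that $f>\ell$ on $B$.
   * Let $z^+$ be the center of $P$. If $|z^+-z|_y\le\Delta$, accept the step and replace $x$ by $(1-\theta)x+\theta z^+$.
   * In either case, set $z=z^+$.
4. Return $x$.

**Theorem 4.4.** *Algorithm 1 makes at most $\Lambda^3(4m+1)$ oracle calls. It either reports correctly that $f>\ell$ on $B$, or returns $x\in B$ with*
$$f(x)-\ell\le e^{-\Lambda}(LR^2+\delta)+\Lambda^{33}\frac{LR^2}{mT}\Big(\frac nm\Big)^\beta+\Lambda^2T\delta .\tag{8}$$

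*Proof.* By (2), $P$ always contains $B\cap\{f\le\ell\}$. So a report is correct.

*Invariant.* We claim that $w(P,y)\le(1+2\eta)\sigma$ at the start of every phase. For the first phase this is step 2, which is possible by Corollary 4.3. A phase ends with a set $P'\subset P$ and a point $y'=(1-\eta)y+\eta\bar z$, where $\bar z$ is a convex combination of the accepted centers.

If $Z_y(P')=\emptyset$, then (4) gives $w(P',y')\le\sigma/(1-\eta)\le(1+2\eta)\sigma$. Otherwise all centers of the phase lie in the convex set $Z_y(P)$, and so does $\bar z$. Lemma 4.2 with $t=\sigma$ then gives $w(P',y')\le\sigma$.

*Number of calls.* Within a phase, the centers follow at most two nested chains: first the sets $Z_y(P)$, then the sets $P$. By Lemma 4.1, fewer than $m$ of any $2m$ consecutive moves along one chain exceed $\Delta$. Since $T\le m$, a phase takes at most $4m+1$ calls.

*Accuracy.* Consider an accepted step $x^+=(1-\theta)x+\theta z^+$. Every point of the segment $[u,x^+]$ belongs to $(1-\eta)y+\eta B$. By (4),
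$$V(x^+,u)\le\tfrac12(1-\eta)^{-2}\theta^2\Delta^2\le\theta^2\Delta^2 .$$
Since $l_u(x)\le f(x)$ and $l_u(z^+)\le\ell$, inequality (2) gives
$$f(x^+)-\ell\le(1-\theta)(f(x)-\ell)+LV(x^+,u)+\delta .\tag{9}$$
Initially $f(x)-\ell\le LR^2+\delta$, by (2) at $x_0$. After $\Lambda^3$ phases, therefore,
$$f(x)-\ell\le e^{-\Lambda}(LR^2+\delta)+L\theta\Delta^2+\delta/\theta .$$
Finally, $\eta/T\le\theta\le2\eta/T$ and $\Delta^2\le\Lambda^{33}R^2(n/m)^\beta/m$. ∎

*Remark 3.* The same scheme gives a dimension-free estimate, as in the accelerated level method of Lan [12]. Take $\arg\min_PV(\cdot,x_0)$ as the center, and accept a step when $V(z^+,z)\le R^2/m$. The optimality of $z$ gives $V(z^+,z)\le V(z^+,x_0)-V(z,x_0)$, so fewer than $m$ steps are rejected. By (3) and (9), estimate (8) holds with its middle term replaced by $LR^2\theta^{\gamma-1}/m$. For $\gamma\ge1$ this is at most $LR^2T^{\beta-1}/m$. For $\gamma<1$ and $T=1$ it is at most $\Lambda^2LR^2/m$.

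*Proof of Theorem 2.4(a).* Note that $\mathcal E\ge LR^2/N^2+\delta$. Call the oracle at $x_0$, and let $B_0=\{x\in Q:V(x,x_0)\le R^2\}$. This set is compact, because $V(\cdot,x_0)$ is closed and convex with a unique minimizer.

If $N<\Lambda^5$, return a minimizer of $l_{x_0}$ on $B_0$. Its error is at most $LR^2+\delta\le\Lambda^{10}\mathcal E$.

Otherwise put $m=\lfloor N/\Lambda^5\rfloor$. The known number $l_{x_0}(x_0)+\delta-\min_{B_0}l_{x_0}$ bounds $f(x_0)-f(x_*)$. So we can choose $\nu\in(0,1)$ for which $B=(1-\nu)B_0+\nu x_0\subset\operatorname{int}Q$ satisfies $\inf_Bf\le f(x_*)+\mathcal E$.

Let $T_*$ attain the minimum defining $\mathcal E$, and put $T=\min\{\lfloor T_*\rfloor,m\}$. If $T_*\ge n/N$, use Algorithm 1. Otherwise use the variant of Remark 3, taking $T=1$ when $\gamma<1$. Both $N/m$ and $T_*/\min\{\lfloor T_*\rfloor,m\}$ are at most $2\Lambda^5$. So each run either certifies $f>\ell$ on $B$, or finds a point with $f\le\ell+\Lambda^{O(1)}\mathcal E$.

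Put $\ell_0=\min_Bl_{x_0}$. Then $f\ge\ell_0$ on $B$, and $f\le\ell_0+LR^2+\delta$ at a minimizer of $l_{x_0}$ on $B$. Perform $\Lambda$ bisection steps for $\ell$ on $[\ell_0,\ell_0+LR^2+\delta]$. They produce $\hat x$ with
$$f(\hat x)\le\inf_Bf+\Lambda^{O(1)}\mathcal E+2^{-\Lambda}(LR^2+\delta)\le f(x_*)+\Lambda^{O(1)}\mathcal E .$$
The total number of calls is at most $1+\Lambda^4(4m+1)\le N$. ∎

*Remark 4.* The proof does not use the optimality of $x_*$. The estimate holds against any point with $V(x_*,x_0)\le R^2$. This matters for Burg's entropy, where minimizers may lie at infinite divergence from $x_0$.

## 5. Lower bound for methods with inexact oracle

We use a resisting oracle in the manner of [9], selecting the smallest unused coordinate as in [1]. The smoothing width is adapted to $\gamma$, $n$ and $\delta$.

**Theorem 5.1.** *Let $n\ge10N$ and $1\le T\le N$. Suppose that $T=N$ or $T\delta\ge\phi(T)$. There is a prox setup satisfying (3) on which every deterministic method has worst-case error at least $\phi(T)/(25600\ln2n)$.*

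*Proof.* Put $k=N+1$, $R_0^2=10k^{\beta-1}\ln2n$ and $L_0=LR^2/R_0^2$. Take
$$Q=\Big\{x\ge0:\sum_ix_i\le1\Big\},\qquad d(x)=\frac{R^2}{R_0^2}\sum_ih(x_i),\quad h''(t)=t^{-\beta},\qquad x_0=\frac{\mathbf 1}{2n}.$$
By (4), this setup has factor $2-\beta\ge\gamma$. Set
$$s=\frac1{8kN},\qquad s'=\frac1{8kT},\qquad a=\frac{L_0s'}{8(s'+2/n)^\beta}.$$
Substitution gives
$$\frac ak=\frac{LR^2}{640\,kT\ln2n}\Big(\frac1{8T}+\frac{2k}n\Big)^{-\beta},\qquad\text{so}\qquad\frac{\phi(T)}{6400\ln2n}\le\frac ak\le\phi(T).\tag{10}$$
In both cases of the hypothesis, $a(s'-s)\le\delta$.

For $v\ge0$, let $\psi(u,v)=\frac{L_0}2(u-v)_+^2/u^\beta$ if $u>0$, and $\psi(u,v)=0$ otherwise. This function is jointly convex, being a squared nonnegative convex function divided by a concave one. It is nondecreasing in $u$, nonincreasing in $v$, and $C^1$ for $v>0$. Also $L_0h-\psi(u,\cdot)$ is convex, because $u^{-\beta}\le v^{-\beta}$ for $v<u$.

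For $u>v$ we have $\partial_u\psi\ge\frac{L_0}2(u-v)/u^\beta$. Therefore
$$\partial_u\psi(u,v)>a\quad\text{if}\quad\Big(v\le\frac2n,\ u\ge v+s'\Big)\quad\text{or}\quad\Big(v\le\frac1k,\ u\ge\frac2k\Big).\tag{11}$$

*The objective.* Treat the output as query number $k$. At the $t$-th query $y$, let $i_t$ be an unused index with the smallest $y_i$. Then $y_{i_t}\le1/(n-N)\le2/n$. Put
$$\Phi_t(r,x)=-ar+\sum_{j\le t}\psi(r-js,x_{i_j}),\qquad f(x)=\min_{r\in\mathbb R}\Phi_k(r,x).$$
Both $f$ and $Ld-f$ are convex, so $f$ is $L$-smooth relative to $d$.

*The oracle.* For $t\le N$, let $r$ minimize $\Phi_t(\cdot,y)$, and answer with the tangent $l_y$ to $\Phi_t(r,\cdot)$ at $y$. Joint convexity and $\Phi_t\le\Phi_k$ give $l_y\le f$.

By (11), $r\le ts+y_{i_t}+s'$. Put $\tilde r=r-(s'-s)$. For $j>t$ we have $\tilde r-js\le y_{i_t}\le y_{i_j}$. So $\psi(\tilde r-js,\cdot)$ vanishes at $y_{i_j}$, together with its derivative. Bounding each term by its tangent plus its coordinate's share of $LV(x,y)$, we get
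$$f(x)\le\Phi_k(\tilde r,x)\le a(s'-s)+\Phi_t(r,x)+\sum_{j>t}\psi(\tilde r-js,x_{i_j})\le l_y(x)+LV(x,y)+\delta .$$
Thus all answers satisfy (2).

*Distance to a minimizer.* Let $(r,x_*)$ minimize $\Phi_k$ on $\mathbb R\times Q$. Some selected coordinate of $x_*$ is at most $1/k$, so (11) gives $r\le2/k+ks\le3/k$. We may lower the selected coordinates to at most $3/k$, and the others to $0$, without changing $\Phi_k$.

The scalar divergence of $h$ at $(u,v)$ is at most $u^{2-\beta}\ln(u/v)$ for $u\ge v$, and at most $v^{2-\beta}$ for $u<v$. At $(x_*,x_0)$, the sum over all coordinates is therefore at most $9k^{\beta-1}\ln2n+n^{\beta-1}\le R_0^2$. Hence $V(x_*,x_0)\le R^2$.

*The error.* Taking $r=1/k$ and $x_{i_j}=1/k$ for all $j$ shows that $f(x_*)\le-a/k$. Keeping only the last term of the sum in $\Phi_k$ and using (11), we find
$$f(\hat x)\ge\min_r\Big\{-ar+\psi\Big(r-ks,\frac1{n-N}\Big)\Big\}\ge-a\Big(ks+\frac1{n-N}+s'\Big)\ge-\frac{3a}{4k}.$$
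The error is at least $a/(4k)$, and (10) finishes the proof. ∎

*Proof of Theorem 2.4(b).* If $\phi(N)\ge N\delta$, apply Theorem 5.1 with $T=N$. If $\phi(T)=T\delta$ for some $T\in[1,N]$, apply it with this $T$. In both cases $\phi(T)\ge\mathcal E/2$.

By continuity, in the remaining case $\phi(1)<\delta$, so $\mathcal E\le2\delta$. Take $Q=\{|x|\le R\}$, $d=|x|^2/2$ and $x_0=0$. The answer $l_y\equiv0$ is valid for both functions $f_\pm(x)=\delta(1\pm x_1/R)/2$. For one of them the error is at least $\delta/2$. ∎

## 6. Conclusion

We determined, up to logarithms, the worst-case error of deterministic first-order methods under triangular scaling, as a function of the dimension, the number of calls and the oracle error. For $\gamma\in(1,2)$, the full loss in the intermediate estimate (1) is necessary only from dimension about $N^p$ onward. In lower dimensions, every prox-function with triangular scaling admits the Euclidean trade-off with $L$ multiplied by $(n/N)^\beta$.

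The lower bound is a worst case over prox-functions, and a particular prox-function may allow a better rate. It remains open whether the upper bound can be attained in polynomial time, and how many logarithmic factors are needed.
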